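# When Is Fisher-Geometric Sharpness Constant? Minimal Submanifolds, Tensor Networks and Sum-Product Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian sharpness $\mathcal S_R$, the trace of the loss Hessian relative to the Fisher matrix, has been proposed as a reparametrization-invariant way to rank minima. It can do so only if it varies between minima. We ask which networks are *blind*, meaning that $\mathcal S_R$ has the same value at every regular local minimum for every choice of targets. For squared loss, these are the networks whose image is a minimal submanifold. We classify them in two families. Tensor networks on forests are blind, whereas one cycle makes $\mathcal S_R$ unbounded over local minima if the output dimensions are large enough. A network with monomial outputs is blind exactly when it lists the parse trees of a decomposable sum-product circuit. We also determine exactly when the sharpness of a monomial network is bounded. These results classify the exponential families on finite sets that are minimal in the Fisher–Rao geometry. In particular, a discrete graphical model is minimal exactly when its graph is chordal.

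## 1 Introduction

Explanations of generalization by flatness need a number that distinguishes flat minima from sharp ones. Dinh et al. [7] showed that the ordinary Hessian cannot supply it, since rescaling the weights changes the Hessian and leaves the predictions alone. Ahmed, Sarmah and Dutta [1] respond by measuring the Hessian $H$ against the Fisher matrix $G$ and comparing minima through $\mathcal S_R=\operatorname{tr}(G^{-1}H)$. This removes the dependence on coordinates, but it may also remove the differences between minima. With squared loss, $H=G$ at a perfect fit, so any variation in $\mathcal S_R$ must come from the residual. Which architectures let $\mathcal S_R$ see the residual, and how large can its effect be?

We answer these questions for tensor networks and for networks with monomial outputs. A classical computation shows that $\mathcal S_R$ sees only the component of the residual along the mean curvature vector of the model. The first question is thus a classification problem for minimal submanifolds. Although minimality is a nonlinear differential equation, the answer is combinatorial in both families.

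### Contributions

- We show that $\mathcal S_R$ is constant for every tensor network on a forest, and unbounded over local minima for every tensor network with a cycle and sufficiently large output dimensions (Theorem 1).
- We classify the blind monomial networks, allowing arbitrary real exponents and arbitrary positive coefficients (Theorem 2).
- We give a necessary and sufficient condition for a monomial network to have bounded sharpness (Theorem 3).
- We classify the Fisher–Rao minimal exponential families on finite sets (Corollary 1).

The closest earlier results prove minimality for particular matrix and tensor varieties [4, 12, 16]. To our knowledge, neither family considered here had been classified.

## 2 Related Work

### 2.1 Invariant Sharpness Measures

Jang et al. [15] built an invariant sharpness from the Fisher matrix, and Kristiadi et al. [17] explained how a metric makes curvature independent of coordinates. The quantity $\mathcal S_R$ is taken from [1]. The sequel [2] studies local SGD fluctuations and diagonal approximations of $G$.

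### 2.2 Statistical Curvature

The difference between observed and expected information is the residual paired with the second fundamental form. This underlies the work of Efron [9] and of Bates and Watts [3]. Lemma 1 is the trace of that identity, and we claim no novelty for it.

### 2.3 Minimal Matrix and Tensor Varieties

Real matrices of fixed rank form a minimal submanifold, by Bordemann, Choe and Hoppe [4] and Kozhasov [16]. Heaton, Kozhasov and Venturello [12] extended this to tensors of fixed multilinear rank, and Cui [6] studies area minimization for tensor varieties. The minimality results correspond to a single edge and a star in Theorem 1(a). Our proof of that part uses the standard orthogonal decomposition of the tangent space [13, 23]. Landsberg, Qi and Ye [18] found a different contrast between trees and cycles, concerning closedness.

### 2.4 Log-Linear Models and Circuits

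Our circuits are decomposable sum-product networks [21], with each parse tree treated as a separate outcome. The potential in Lemma 2 resembles Guillemin's toric potential [11] and region-based entropies [24]. It leads to a product formula of the kind that Huh [14] and Duarte, Marigliano and Sturmfels [8] associate with rational maximum likelihood estimators; see also [5, 10]. We assume no rationality, and derive the formula from the minimal submanifold equation. The splitting operation in Theorem 2 is a special case of Nakajima's construction [20]. The facet condition in the proof of Theorem 3 is familiar from compressed polytopes [22].

## 3 Methodology

### 3.1 Problem Setup

A *network* is a real analytic map $f:\mathbb R^n\to\mathbb R^X$, where the finite set $X$ indexes its outputs on the training inputs. For targets $y\in\mathbb R^X$, the Gaussian likelihood gives

$$\mathcal L(\theta)=\tfrac12\|f(\theta)-y\|^2,\qquad H=\nabla^2\mathcal L,\qquad G=J^\top J,$$

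where $J$ is the Jacobian of $f$. The Fisher matrix and the loss thus use the same inputs. We write $G(u)$ and $H(u)$ for the quadratic forms.

Let $d$ be the maximal rank of $J$, and call $\theta$ *regular* if $J$ has rank $d$ there. Near a regular point, $f$ is a submersion onto a $d$-dimensional submanifold $M$.

### 3.2 Riemannian Sharpness

Weight symmetries usually make $G$ singular, so at a regular critical point we use the pseudoinverse:

$$\mathcal S_R=\operatorname{tr}(G^+H).$$

**Definition 1.** Consider the set of values of $\mathcal S_R$ over all targets and all regular local minima. The network is *blind* if this set is a single point. It is *bounded* or *unbounded* according as this set is.

### 3.3 Tensor Networks

Take a finite simple graph with a bond dimension $r_e$ on each edge and an output index set $I_v$ at each vertex. Put

$$\Omega=\prod_e\{0,\dots,r_e-1\},\qquad \Omega_v=\prod_{e\ni v}\{0,\dots,r_e-1\}.$$

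Write $x_v\in\Omega_v$ for the restriction of $x\in\Omega$. The parameters are arrays $T_v\in\mathbb R^{I_v\times\Omega_v}$, and the outputs are

$$f_i=\sum_{x\in\Omega}\prod_vT_v(i_v,x_v),\qquad i\in\prod_vI_v.$$

### 3.4 Monomial Networks and Circuits

A *monomial network* has outputs $f_x=c_xe^{a_x\cdot\theta}$ with $c_x>0$. These are monomials in the positive weights $e^{\theta_j}$.

**Assumption 1.** The exponents $a_x$ are distinct and nonzero, and they span the parameter space $\mathbb R^d$.

This loses nothing. Constant outputs and redundant parameters can be dropped. Outputs with equal exponents can be merged isometrically into one with coefficient $(\sum c_x^2)^{1/2}$.

Let $V=\{x\mapsto a_x\cdot\theta:\theta\in\mathbb R^d\}$, which we identify with the parameter space. The squared outputs $p=f^2$ range over $\mathcal P=\{c^2e^v:v\in V\}$. Put $\langle u,v\rangle_p=\sum_xp_xu(x)v(x)$ and $p(E)=\sum_{x\in E}p_x$. We use two further terms:

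- An *event* is a nonempty set $E\subseteq X$ with $1_E\in V$.
- A *relation* is a vector $\rho\in\mathbb R^X$ with $\sum_x\rho_xa_x=0$.

A parameter is critical exactly when $\rho_x=(f_x-y_x)f_x$ is a relation, and every relation arises from some target. At a critical point,

$$G(u)=\sum_xp_xu(x)^2,\qquad H(u)=\sum_x(p_x+\rho_x)u(x)^2. \tag{1}$$

**Definition 2.** A *circuit* has finitely many nodes, each with a nonempty finite set of rules. Each rule has its own positive weight and a possibly empty set of child nodes. The child relation is acyclic, and all nodes are reachable from a root.

A *parse tree* is formed by choosing one rule at the root and, recursively, one rule at each child of a chosen rule. We require that no parse tree reach a node twice. The *circuit network* has one output for each parse tree, namely the product of the weights of its rules.

## 4 Theoretical Framework

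### 4.1 Lemma 1: Sharpness and Mean Curvature

At a regular point, choose $u_1,\dots,u_d$ so that the vectors $Ju_i$ are orthonormal. The mean curvature vector $\mathbf h$ of $M$ is the normal component of $\sum_i\nabla^2f[u_i,u_i]$. The submanifold is *minimal* if $\mathbf h=0$.

**Lemma 1.** *At a regular critical point,*

$$\mathcal S_R=\sum_iH(u_i)=d-\langle y-f,\mathbf h\rangle. \tag{2}$$

*If $H\succeq cG$ for some $c>0$, the point is a local minimum, and $\mathcal S_R\ge H(u)/G(u)$ whenever $G(u)>0$. A network is blind if and only if $\mathbf h=0$ at all regular points.*

*Proof.* Let $\ell$ be the restriction of $\frac12\|\cdot-y\|^2$ to $M$. At a critical point, $H(u)=\operatorname{Hess}\ell(Ju,Ju)$. This gives the first equality and both claims about $H\succeq cG$. The second equality holds because $y-f$ is normal to $M$ and

$$H(u)=\|Ju\|^2-\langle y-f,\nabla^2f[u,u]\rangle .$$

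If $\mathbf h=0$ everywhere, (2) gives blindness. If $\mathbf h\ne0$ at $\theta$, take $y=f(\theta)+s\mathbf h$. For small $|s|$, the point $\theta$ is a local minimum with $\mathcal S_R=d-s\|\mathbf h\|^2$. ∎

### 4.2 Theorem 1: Forests Are Blind and Cycles Are Unbounded

**Theorem 1.**

*(a) Every tensor network on a forest is blind.*

*(b) If the graph has a cycle, all $r_e\ge2$, and all $|I_v|\ge|\Omega_v|$, then the network is unbounded.*

*Proof.* **Step 1: Forests.** Add edges of bond dimension one to obtain a tree, and choose a root. For a non-root vertex $v$, regard $T_v$ as a linear map on the bond space towards its parent. Contracting the subtree at $v$ gives a map $B_v=C_vT_v$, where $C_v$ depends only on the descendants of $v$. Let $U_v$ be the range of $B_v$.

Any perturbation splits as $\dot T_v=\dot T_v'+T_vY$ with $Y=B_v^+C_v\dot T_v$. The range of $C_v\dot T_v'$ is orthogonal to $U_v$, and $T_vY$ has the same effect on $f$ as a perturbation of the parent. Working up from the leaves gives $\operatorname{range}J=\sum_v\mathcal T_v$. Here $\mathcal T_v$ comes from the perturbations $\dot T_v'$, with no restriction at the root.

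The space $\mathcal T_v$ lies in $U_v^\perp$ tensored with the remaining output spaces. If $w$ is outside the subtree at $v$, then $\mathcal T_w$ lies in $U_v$ tensored with those spaces. Hence the $\mathcal T_v$ are pairwise orthogonal, and each $u_i$ can be chosen to perturb a single tensor. Since $f$ is linear in each tensor, $\mathbf h=0$.

**Step 2: A cube of configurations.** For (b), choose a chordless cycle and three vertices on it, called *corners*. They divide the cycle into three arcs. For $\sigma\in\{0,1\}^3$, let $x(\sigma)\in\Omega$ equal $\sigma_j$ on arc $j$ and $0$ off the cycle. Define

$$\rho_{x(\sigma)}=(-1)^{1+\sigma_1+\sigma_2+\sigma_3},$$

and let $\rho=0$ elsewhere. Summation against $\rho$ kills every function of at most two of the $\sigma_j$. In particular it kills every function of a single $x_v$.

Assume $\Omega_v\subseteq I_v$, fix $0<\varepsilon<1$, and write $\bar\alpha=\min(\alpha,1)$. Put

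$$\omega(0,0)=1,\qquad\omega(0,1)=\omega(1,0)=\varepsilon,\qquad\omega(1,1)=\varepsilon^{-2}.$$

Define $t_v:I_v\to(0,\infty)$ as follows. Suppose that $v$ is on the cycle and that $\xi\in\Omega_v$ has values $\alpha,\beta$ on its two cycle edges.

- At a corner, $t_v(\xi)^2=\omega(\bar\alpha,\bar\beta)$.
- At any other vertex of the cycle, $t_v(\xi)^2=\varepsilon^8$ if $\bar\alpha\neq\bar\beta$.

In all remaining cases, $t_v=1$.

Put $z_i=\prod_vt_v(i_v)$, and identify $x\in\Omega$ with the output $(x_v)_v$. When $\sigma$ has $0,1,2,3$ ones, $z_{x(\sigma)}^2$ equals $1,\varepsilon^2,1,\varepsilon^{-6}$ respectively.

**Step 3: A critical point.** Use local coordinates $P$ given by

$$T_v(\xi,\xi)=t_v(\xi)e^{P_v(\xi,\xi)},\qquad T_v(i,\xi)=t_v(i)P_v(i,\xi)\quad(i\ne\xi).$$

At $P=0$, every $T_v$ is injective. Such tuples form an open dense orbit of $\prod_v\mathrm{GL}(\mathbb R^{I_v})$, and $f$ is equivariant. So $P=0$ is regular.

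Let $u(x)=\sum_vP_v(x_v,x_v)$, and let $x^{e\to\beta}$ be $x$ with its value on $e$ replaced by $\beta$. Two distinct edges meet at least three vertices, so for $x\in\Omega$,

$$\frac{f_x}{z_x}=e^{u(x)}+\sum_{e=vw}\ \sum_{\beta\ne x_e}P_v(x_v,x_v^{e\to\beta})\,P_w(x_w,x_w^{e\to\beta})+O(\|P\|^3).$$

Set $\tau=\varepsilon/6$. Take $y_x=z_x-\tau\rho_x/z_x$ on $\Omega$, and $y=0$ on the other outputs. Since $\sum_x\rho_xu(x)=0$, the point $P=0$ is critical. Its Hessian is

$$H(P)=G(P)+\tau\sum_x\rho_xu(x)^2+2\tau\sum_e\sum_{\alpha\ne\beta}R_{e\alpha\beta}, \tag{3}$$

where

$$R_{e\alpha\beta}=\sum_{x:\,x_e=\alpha}\rho_x\,P_v(x_v,x_v^{e\to\beta})\,P_w(x_w,x_w^{e\to\beta}).$$

**Step 4: The point is a local minimum.** The outputs in $\Omega$ contribute $\sum_xz_x^2u(x)^2$ to $G(P)$. Half of this absorbs the negative terms of the middle sum in (3), because $z_x=1$ wherever $\rho_x=-1$.

The term $R_{e\alpha\beta}$ vanishes unless $x_v$ and $x_w$ together depend on all three $\sigma_j$. Since the cycle is chordless, this requires $e=vw$ to be an entire arc.

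For such an edge, let $a,b\in\{0,1\}$ be the values on the other arcs at $v$ and $w$. Write $P_v^{\alpha\beta}(a)$ for the entry of $P_v$ whose first index has $\alpha$ on $e$ and whose second has $\beta$, both having $a$ on the other cycle edge and $0$ elsewhere. Define $P_w^{\alpha\beta}(b)$ likewise. With $\Delta Q=Q(1)-Q(0)$,

$$|R_{e\alpha\beta}|\le|\Delta P_v^{\alpha\beta}|\,|\Delta P_w^{\alpha\beta}|.$$

Consider the four outputs that read $\alpha$ at the $v$-end of $e$, $\beta$ at its $w$-end, $a,b$ on the other arcs, and $0$ off the cycle. They contribute to $G(P)$ the amount

$$\sum_{a,b}\omega(\bar\alpha,a)\,\omega(\bar\beta,b)\,\omega(a,b)\,\bigl(P_v^{\alpha\beta}(a)+P_w^{\beta\alpha}(b)\bigr)^2. \tag{4}$$

The four weights are $\varepsilon^3,\varepsilon,\varepsilon^{-1},\varepsilon^{-3}$ if $\bar\alpha\ne\bar\beta$, and $\varepsilon^2,1,1,\varepsilon^{-6}$ if $\bar\alpha=\bar\beta=1$. In both cases three are at least $\varepsilon$. Any three vertices of a square contain an edge in each direction, and

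$$(s_1-s_2)^2+(s_2-s_3)^2\le3(s_1^2+s_2^2+s_3^2).$$

So (4) is at least $\frac\varepsilon3\bigl[(\Delta P_v^{\alpha\beta})^2+(\Delta P_w^{\beta\alpha})^2\bigr]$.

Different triples $(e,\alpha,\beta)$ use different outputs, none of which lies in $\Omega$. Together they contribute at least $\frac{2\varepsilon}3\sum|R_{e\alpha\beta}|$, and half of this absorbs the last sum in (3). Hence $H\succeq G/2$.

**Step 5: The sharpness is large.** At each corner, read the two adjacent $\sigma_j$ from the barred values of its cycle edges. Choose a diagonal $P$ equal to $\sigma_1(1-\sigma_3)$ at the corner between arcs 1 and 3, equal to $-\sigma_2(1-\sigma_3)$ at the corner between arcs 2 and 3, and zero elsewhere. Then $|u|\le1$.

If $\bar x$ is constant on each arc, then $u(x)\neq0$ only for $\sigma=100$ and $\sigma=010$, where $z_x^2=\varepsilon^2$. For all other $x$, we have $z_x^2\le\varepsilon^{-6}\varepsilon^8$. Thus $G(P)\le|\Omega|\varepsilon^2$, while $H(P)\ge2\tau$. By Lemma 1,

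$$\mathcal S_R\ge\frac1{3|\Omega|\varepsilon}.$$

Let $\varepsilon\to0$. ∎

### 4.3 Lemma 2: Solving the Minimal Submanifold Equation

We turn to monomial networks. Put $K(x,z)=a_x^\top G^{-1}a_z$ and $k(x)=K(x,x)$. Then $K$ is the kernel of the $\langle\cdot,\cdot\rangle_p$-orthogonal projection onto $V$, and $k=\sum_iu_i^2$ for any orthonormal basis of $V$. By (1), $\mathcal S_R=d+\sum_x\rho_xk(x)$. Every small relation gives a local minimum, so

$$\text{the network is blind}\iff k\in V\text{ for every }p\in\mathcal P. \tag{5}$$

The next proof uses the fact that (5) yields linear equations with constant coefficients in the mean parameters.

**Lemma 2 (Event Expansion).** *If a monomial network is blind, then $1\in V$. Moreover, there are real constants $m_E$, indexed by the events, such that for all $p\in\mathcal P$,*

$$K(x,z)=\sum_{E\ni x,z}\frac{m_E}{p(E)}. \tag{6}$$

*Proof.* **Step 1: Mean parameters.** Put $\vartheta=2\theta$. The function $\sum_xp_x$ of $\vartheta$ has gradient $\mu=\sum_xp_xa_x$ and Hessian $G\succ0$. So $\mu$ is an analytic coordinate ranging over a connected open set, and the Legendre transform $\phi(\mu)$ has Hessian $G^{-1}$.

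Let $\partial_x=a_x\cdot\nabla_\mu$ and $\Lambda=\log\det G$. Then $K(x,z)=\partial_x\partial_z\phi$. Since $\nabla_\vartheta\Lambda=\sum_zp_zk(z)a_z$ and $k\in V$,

$$\partial_x\Lambda=\sum_zK(x,z)p_zk(z)=k(x)=\partial_x^2\phi. \tag{7}$$

The mixed partial derivatives of $\Lambda$ agree, so

$$\partial_x^2\partial_z\phi=\partial_x\partial_z^2\phi. \tag{8}$$

**Step 2: Homogeneity.** Let $\mathcal D=\mu\cdot\nabla_\mu=\sum_xp_x\partial_x$. By (7), $\mathcal D\Lambda=\sum_xp_xk(x)=d$. Applying $\partial_x$ gives $\mathcal Dk(x)=-k(x)$.

Let $w$ be the projection of $1$ onto $V$. Then $\mathcal Dp_z=p_zw(z)$, and differentiating $G^{-1}$ gives

$$\mathcal Dk(x)=-\sum_zp_zw(z)K(x,z)^2.$$

Also $k(x)=\sum_zp_zK(x,z)^2$. With $\eta=p(1-w)$, we obtain $\sum_z\eta_zK(x,z)^2=0$ for all $x$.

The symmetric matrix $B=\sum_z\eta_za_za_z^\top$ therefore satisfies

$$\operatorname{tr}(G^{-1}BG^{-1}B)=\sum_{x,z}\eta_x\eta_zK(x,z)^2=0,$$

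so $B=0$. Thus $1-w$ is orthogonal to $V$ and to all products of two elements of $V$. In particular,

$$\langle k,(1-w)^2\rangle_p=\langle k-kw,1-w\rangle_p=0.$$

Since $k>0$, we get $w=1$. Hence $1\in V$ and $\mathcal DG=G$. It follows that

$$\mathcal D\nabla^j\phi=(1-j)\nabla^j\phi\qquad(j\ge2). \tag{9}$$

**Step 3: High derivatives.** Fix a point $\mu_0$ and an order $j\ge|X|$. By (8), the number $\partial_{x_1}\cdots\partial_{x_j}\phi(\mu_0)$ depends only on the set $\{x_1,\dots,x_j\}$. Every nonempty subset of $X$ occurs in this way. Möbius inversion therefore gives unique numbers $\gamma_{j,E}$ with

$$\partial_{x_1}\cdots\partial_{x_j}\phi(\mu_0)=\sum_{\emptyset\neq E\subseteq X}\gamma_{j,E}\,1_E(x_1)\cdots1_E(x_j).$$

Sum the identity of order $j+1$ against a relation $\rho$ in its last index. The left side vanishes, so uniqueness gives $\gamma_{j+1,E}\sum_{x\in E}\rho_x=0$. Since $V$ is the annihilator of the relations, only events contribute at orders above $|X|$.

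Summing against $p$ instead, and using (9), gives

$$\gamma_{j+1,E}\,p(E)=(1-j)\gamma_{j,E}\qquad(j>|X|).$$

Hence there are constants $m_E$ with $\gamma_{j,E}=m_E(-1)^j(j-2)!\,p(E)^{1-j}$ for all $j>|X|$.

**Step 4: The potential.** For an event $E$, the quantity $p(E)$ is a linear function of $\mu$, and $\partial_xp(E)=1_E(x)$. By Step 3, the function

$$\phi-\sum_Em_E\,p(E)\log p(E)$$

has vanishing derivatives of all orders above $|X|$ at $\mu_0$. Being analytic, it is a polynomial. Its Hessian is homogeneous of degree $-1$ by (9), and so is zero. This proves (6). ∎

### 4.4 Theorem 2: Blind Monomial Networks Are Circuits

**Theorem 2.** *Under Assumption 1, a monomial network is blind if and only if, after relabelling its outputs, it has the same image as a circuit network.*

*Proof.* **Step 1: Circuits are blind.** Let $1_r$ indicate the parse trees that use rule $r$. These functions span $V$. Write $p_x=\prod_{r\in x}t_r$, and let $z_N$ be the total weight of the parse trees started at node $N$. For a rule $r$ at $N$, put

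$$\pi_r=\frac{t_r}{z_N}\prod_{N'\text{ child of }r}z_{N'}.$$

Choose a rule independently at every node according to $\pi$. The resulting parse tree has law proportional to $p$.

Let $V_N$ consist of the sums $\sum_r\gamma_r1_r$ over the rules at $N$ with $\sum_r\gamma_r\pi_r=0$. In a topological order, these are martingale differences. So the spaces $V_N$ are orthogonal to each other and to $1$.

Together with $1$ they span $V$. Indeed, if $1_N$ indicates reaching $N$, then $1_r-\pi_r1_N\in V_N$, and $1_N$ is either $1$ or a sum of indicators of earlier rules. Squares of elements of $V_N$ lie in $V$, so (5) holds.

For the converse, assume that the network is blind.

**Step 2: Restricting to an event.** For an event $A$, let $V_A$ be the space of functions in $V$ that vanish off $A$. Apply the projection (6) to $v\in V_A$, with $p$ replaced by $p\,s^{1_A}\in\mathcal P$, and let $s\to0$. This gives

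$$v=\sum_{E\subseteq A}m_E\frac{\langle v,1_E\rangle_p}{p(E)}1_E\qquad(v\in V_A). \tag{10}$$

Taking the trace, and separately taking $v=1_A$, yields

$$\sum_{E\subseteq A}m_E=\dim V_A,\qquad\sum_{E:\,x\in E\subseteq A}m_E=1\quad(x\in A). \tag{11}$$

Induction on inclusion shows that the $m_E$ are integers. By (10), event indicators span $V$.

Choose a basis of event indicators. In the corresponding coordinates, $a_x\in\{0,1\}^d$ and $p_x=c_x^2t^{a_x}$. Each $Z_E=p(E)$ is a polynomial of degree at most one in each variable $t_i$, so its irreducible factors use disjoint sets of variables. We call its non-monomial irreducible factors, taken up to scalars, its *primes*.

**Step 3: Sides.** The exponent set of $Z_A$ is a translate of the product of the exponent sets of its primes. If $B\subsetneq A$ is an event, then $1_B$ is a linear function taking exactly two values on this product. It is therefore nonconstant along exactly one prime $q$, and

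$$Z_B=(Z_A/q)\,q_B,$$

where $q_B$ is the sum of some but not all terms of $q$. We call $q$ a *side* of $A$, and say that $B$ lies on this side. We claim that

$$m_A=1-\#\{\text{sides of }A\}. \tag{12}$$

Fix $x\in A$ and put

$$\Phi=\prod_{E:\,x\in E\subseteq A}Z_E^{m_E}.$$

Regard $v\in V$ as a linear form on exponents, and let $D_v$ be the derivation $t^a\mapsto v(a)t^a$. Equation (10) says that

$$D_v\Phi/\Phi=v(x)\qquad(v\in V_A). \tag{13}$$

Take $v=1_B$, with $B$ on the side $q$. Then $D_vq=\lambda q+q_B$ for a constant $\lambda$, and this is not divisible by $q$. Since (13) has no pole, $q$ has exponent zero in $\Phi$.

Among events $E\subseteq A$, the prime $q$ divides $Z_E$ exactly when $E$ does not lie on the side $q$, and then it does so once. By (11), the coefficients $m_E$ of the events on this side that contain $x$ must sum to one. Adding over all sides and using (11) again proves (12).

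**Step 4: Every prime is a side.** Let $\mathcal E=\{E:m_E\ne0\}$, and let $\mathcal Q$ be the set of primes of the $Z_E$ with $E\in\mathcal E$. We first show that

$$|\mathcal Q|\le|\mathcal E|-d. \tag{14}$$

The coordinates of $\mu$ are algebraically independent, and each $Z_E$ is linear in them. Modulo constants, the unit group of the ring

$$R=\mathbb R[\mu]\bigl[Z_E^{-1}:E\in\mathcal E\bigr]$$

thus has rank at most $|\mathcal E|$. By (13) with $A=X$, the ratio $\Phi/p_x$ is constant, so every $p_x$ is a unit of $R$.

For $x\in E\in\mathcal E$, the unit $Z_E/p_x$ is the product of the primes of $Z_E$, each divided by one of its terms. Each factor is a sum of ratios $p_z/p_x$. It therefore lies in $R$ and is itself a unit.

Take one such factor for each $q\in\mathcal Q$, together with $d$ of the $p_x$ whose exponents are independent. By unique factorization in $\mathbb R[t]$, these units are multiplicatively independent modulo constants. This proves (14).

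Next, a prime is a side of at most one event. Suppose that $B\subsetneq A$ lies on the side $q$, and that $q$ divides $Z_{A'}$. Each point of $A'$ belongs to a translate of the exponent set of $q$ inside $A'$. On this translate $1_B$ is nonconstant and $1_A$ is constant, so $1_A=1$ there. Hence $A'\subseteq A$. If $q$ is also a side of $A'$, symmetry gives $A'=A$.

By (11) and (12), the events in $\mathcal E$ therefore have

$$\sum_{E\in\mathcal E}(1-m_E)=|\mathcal E|-d$$

distinct sides. By (14), these exhaust $\mathcal Q$.

**Step 5: Two parallel events.** Suppose that $|X|\ge2$. Since events separate points, $X$ has a side. Among all events $A$ and their sides $q$, choose a pair for which $q$ has the fewest terms.

Let $B$ lie on this side, and choose inclusion-minimal events $B_1\subseteq B$ and $B_2\subseteq A\setminus B$. Neither contains a full translate of the exponent set of $q$, so both lie on the side $q$.

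Minimal events have no sides, so $B_1,B_2\in\mathcal E$ by (12). Any prime of $q_{B_i}$ would belong to $\mathcal Q$, and would thus be a side with fewer terms than $q$. So $q_{B_1}$ and $q_{B_2}$ are monomials, and

$$Z_{B_2}=\kappa t^\delta Z_{B_1}$$

for some $\kappa>0$ and $\delta\in\mathbb Z^d$. This gives a bijection $x\mapsto x'$ from $B_1$ to $B_2$ with $a_{x'}=a_x+\delta$ and $c_{x'}^2=\kappa c_x^2$.

**Step 6: Induction on $|X|$.** A single output is a circuit with one rule. Otherwise put

$$X'=X\setminus B_2,\qquad V'=\{v\in V:v(\delta)=0\}.$$

Then $V=V'\oplus\mathbb R1_{B_2}$, and $V'$ consists of the functions in $V$ that agree on every pair $x,x'$. Restricted to $X'$, it contains the constants and separates points. So $\mathcal P'=\{(c^2e^v)|_{X'}:v\in V'\}$ comes from a network satisfying Assumption 1, in which $B_1$ is an event. Moreover,

$$\mathcal P=\{p:\ p|_{X'}\in\mathcal P',\ \ p_{x'}=\lambda p_x\text{ on }B_1\text{ for a common }\lambda>0\}. \tag{15}$$

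The orthogonal complement of $V'$ in $V$ is spanned by $g=\lambda1_{B_1}-1_{B_2}$, and $g^2\in V$. So the diagonal $k-g^2/\|g\|_p^2$ of the projection kernel of $V'$ lies in $V$. It agrees on the pairs $x,x'$, and hence lies in $V'$.

The induced weights on $X'$ are $p(1+\lambda)^{1_{B_1}}$, which range over all of $\mathcal P'$. By (5), the smaller network is blind. By induction we may take it to be a circuit network.

In a circuit, every event $E$ is a disjoint union of sets $\{1_r=1\}$. To see this, write $1_E=\sum_r\gamma_r1_r$, and let $b(N)$ be the least total $\gamma$-cost of a parse tree started at $N$. Add to $\gamma_r$ the values of $b$ at its children, and subtract the value at its own node unless that node is the root. This leaves the function unchanged and makes all coefficients nonnegative. A rule with positive coefficient satisfies $1_r\le1_E$. Subtract $1_r$ and repeat.

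Apply this to $B_1$. Add one node with two childless rules, and make it a child of every rule in the resulting partition. No parse tree reaches it twice. By (15), the new circuit has the required image. ∎

### 4.5 Theorem 3: When Sharpness Is Bounded

A *cap* is a possibly empty set $F=\{x:v(x)\ge\tau\}$, where $v\in V$ and $\tau\in\mathbb R$. Let $V^F$ be the space of functions in $V$ that vanish on $F$.

**Theorem 3.** *Under Assumption 1, a monomial network is bounded if and only if $V^F$ is spanned by event indicators for every cap $F$. In particular, boundedness does not depend on the coefficients $c_x$.*

*Proof.* **Step 1: Sufficiency.** Consider a local minimum with $p=c^2e^v$. Let $\tau_1>\dots>\tau_m$ be the values of $v$, and put $F_0=\emptyset$ and $F_j=\{v\ge\tau_j\}$. Choose a basis $1_{E_1},\dots,1_{E_d}$ of $V$ that contains a basis of each $V^{F_j}$. Write $u=\sum_iu_i1_{E_i}$.

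Let $F_j$ be the first cap that meets $E_i$. The coefficient $u_i$ vanishes on $V^{F_j}$, so

$$u_i^2\le C\sum_{x\in F_j}u(x)^2.$$

Also $p(E_i)\le Cp_x$ for every $x\in F_j$. Only finitely many chains and bases occur, so $C$ can be chosen to depend only on the network. Hence

$$\sum_ip(E_i)u_i^2\le C'G(u).$$

By (1), $H(1_E)=p(E)$ for every event $E$. Since $H\succeq0$,

$$\mathcal S_R\le C'\sum_i\frac{H(1_{E_i})}{p(E_i)}=C'd.$$

**Step 2: Caps span faces.** Now assume boundedness. Take a cap $F=\{v\ge\tau\}$, and let $W$ be the span of its exponents. We claim that some function in $V^F$ is positive at every $x$ with $a_x\notin W$.

Otherwise, Gordan's alternative in $\mathbb R^d/W$ gives a relation $\rho$ that is nonnegative off $F$ and positive at some $x_0$ with $a_{x_0}\notin W$. Scale it so that $|\rho_x|\le c_x^2/2$. For $s>0$, take $p=c^2e^{sv}$ and the relation $e^{s\tau}\rho$. By (1),

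$$H(u)\ge\tfrac12G(u)+e^{s\tau}\rho_{x_0}u(x_0)^2.$$

Choose $u\in V^F$ with $u(x_0)=1$. Then $G(u)=o(e^{s\tau})$ as $s\to\infty$, so Lemma 1 contradicts boundedness.

Thus $W$ is the span of a face of the cone generated by the exponents. Consequently $V^F$ is spanned by the functions $h\ge0$ that define the facets containing this face.

**Step 3: Facets are defined by events.** Let $h$ be such a function. If $h^2\notin V$, choose a relation $\rho$ with $\sum_x\rho_xh(x)^2=1$.

For $p=c^2e^{-sh}$, the form $G$ decreases as $s\to\infty$ to a form $G_\infty$ with kernel $\mathbb Rh$. For a small fixed $\delta>0$, the form

$$G_\infty(u)+\delta\sum_x\rho_xu(x)^2$$

is positive definite. So the relation $\delta\rho$ gives a local minimum for every $s$. There $H(h)\ge\delta$ while $G(h)\to0$, again contradicting boundedness.

Hence $h^2\in V$. It vanishes on the facet, so it is a multiple of $h$. Therefore $h$ is a multiple of an event indicator. ∎

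### 4.6 Corollary 1: Minimal Exponential Families

Let $X=\prod_iX_i$ with all $|X_i|\ge2$, and let $\Delta$ be a simplicial complex whose vertices are the variables. The *hierarchical model* of $\Delta$ consists of the positive laws proportional to $\prod_{C\in\Delta}t_C(x_C)$. The same products define a monomial network. The complex is *decomposable* if it is the clique complex of a chordal graph.

**Corollary 1.**

*(a) An exponential family on a finite set, whose sufficient statistics separate points, is a minimal submanifold of the Fisher–Rao simplex if and only if it is the family of parse-tree laws of a circuit.*

*(b) A hierarchical model is minimal if and only if $\Delta$ is decomposable. Otherwise its network is unbounded.*

*Proof.* The map $p\mapsto\sqrt p$ identifies the Fisher–Rao simplex with part of a round sphere, up to scale. A submanifold of the sphere is minimal exactly when its cone is. So (a) follows from Lemma 1 and Theorem 2.

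If $\Delta$ is decomposable, order the variables so that the earlier neighbours $\mathrm{pa}(i)$ of each $i$ form a clique. Under every law in the model, $x_i$ is independent of the earlier variables given $x_{\mathrm{pa}(i)}$ [19]. For each $i$ and $\xi$, consider the functions

$$1[x_{\mathrm{pa}(i)}=\xi]\,g(x_i),\qquad\mathbb E[g(x_i)\mid x_{\mathrm{pa}(i)}=\xi]=0.$$

These spaces and the constants give an orthogonal decomposition of $V$. Squares of their elements lie in $V$, so (5) holds.

If $\Delta$ is not decomposable, it has a minimal non-face with at least three vertices, or a chordless cycle $1,\dots,\ell$ with $\ell\ge4$. Restrict those variables to two values each, and fix all the others. In the cycle case, also require $x_3=\dots=x_\ell$.

These conditions define the zero set of some $w\ge0$ in $V$. That set is a cube $\{0,1\}^m$ with $m\ge3$. On it, $V$ restricts to the functions with equal sums over the even and odd points.

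Choose $v\in V$ equal to $0$ on the even points, $2^{m-1}-1$ at one odd point, and $-1$ at the other odd points. For large $s$, the cap $F=\{v-sw\ge0\}$ consists of the even points and one odd point. Every nonnegative function in $V^F$ vanishes on the whole cube. Some function in $V^F$ does not, since at least two odd points remain. By Theorem 3 the network is unbounded, and hence the model is not minimal. ∎

## 5 Results and Discussion

### 5.1 Standard Architectures

| Network | Behaviour of $\mathcal S_R$ | Source |
|---|---|---|
| Deep linear, tensor train, hierarchical Tucker | Constant | Theorem 1(a) |
| Tensor rings and grids with $r_e\ge2$ and large output dimensions | Unbounded | Theorem 1(b) |
| Butterfly networks on whitened inputs | Constant | Theorem 2 |
| $c_{ij}u_iv_j$, with $c$ positive and of rank above one | Bounded, not constant | Theorems 2 and 3 |
| $u_iu_j$ for $i\le j$, with at least two weights | Unbounded | Theorem 3 |

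A deep linear network is a tensor network on a path, once the singular values of its input matrix are absorbed into the first layer.

The third row covers every linear network with independent positive edge weights and at most one path from each input to each output. Its neurons serve as nodes and its edges as rules.

The fourth row has the exponents of a circuit, so it is bounded. Its image does not contain the all-ones vector, so it is not a circuit image. In the last row the only event is $X$, so the empty cap violates Theorem 3.

### 5.2 What the Trace Loses

Fit the target $\operatorname{diag}(1,s)$ by $uv^\top$, with $|s|<1$. At the global minimum, the eigenvalues of $H$ relative to $G$ are $1$, $1+s$ and $1-s$. So $\mathcal S_R=3$ throughout, while their product $1-s^2$ takes every value in $(0,1]$. The trace therefore cannot stand in for the determinant in the basin formulas of [1, 2]. More generally, in a blind network it gives the same value to all regular global minima, spurious minima and saddles.

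Tying the weights changes the answer. For $uu^\top$ and $s<1$, the global minimum has $\mathcal S_R=2-s$, which is unbounded. The associated exponential family is the Hardy–Weinberg model, which has a rational maximum likelihood estimator. A rational estimator thus implies neither blindness nor boundedness.

## 6 Conclusion

Riemannian sharpness is constant exactly when the image of the network is minimal. For tensor networks with sufficiently large output dimensions, this happens precisely on forests, and the only alternative is unbounded sharpness. For monomial networks it happens precisely for circuits, and a finite condition on the exponents separates the bounded cases from the unbounded ones.

**Limitations.** The results concern squared loss, regular points, and a Fisher matrix computed on the inputs that define the loss. The general unboundedness statements concern local minima, which need not be global. We have not classified cyclic tensor networks with small output dimensions, or networks with nonlinear activations.

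**Broader Impact.** Before $\mathcal S_R$ is used to compare trained models, the mean curvature of the architecture should be checked. In a blind network, any difference measured between regular minima comes from estimation error, damping, or the use of different inputs for $G$ and $H$.
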